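\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\usepackage[hidelinks]{hyperref}
\numberwithin{equation}{section}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathbb Z}
\newcommand{\T}{\mathbb T}
\newcommand{\M}{\mathcal M}
\newcommand{\cL}{\mathcal L}
\newcommand{\cP}{\mathcal P}
\newcommand{\eps}{\varepsilon}
\newcommand{\avg}[1]{\langle #1\rangle}
\DeclareMathOperator{\dist}{dist}

\title{Short Proofs of the Error Bound and of a Corrected Diffusion Limit
for the Galerkin Alternating Projection Method}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
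The Galerkin Alternating Projection (GAP) scheme of Ceruti, Crouseilles and
Einkemmer is a low-rank integrator with two substeps. It comes with two
theorems: a robust error bound, and the asymptotic-preserving (AP) property
for the 1x1v radiative transfer equation. We give short, self-contained
proofs for both, with exactly solved substeps. Under the original assumptions
(a bounded Lipschitz vector field with small normal component), the error
bound follows from one identity for the increment of the scheme. The
diffusion limit follows from one scalar estimate, which serves both substeps.
The AP theorem needs a correction: without a hypothesis on the initial value
it is false, for every rank $r\ge2$. For periodic data that are $H^2$ in
space and have nonconstant density, we prove that the limit is correct at all
times if and only if the first computed angular space captures the function
$\mu$ as $\eps\to0$. This is the case whenever the derivative of the initial
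density is not orthogonal to the initial spatial basis.
\end{abstract}

\noindent\textbf{Key words.} Dynamical low-rank approximation, robust error
bounds, asymptotic-preserving methods, radiative transfer

\smallskip
\noindent\textbf{MSC codes.} 65L05, 65L70, 65M12, 82C40

\section{Introduction}

The unknown of a kinetic equation depends on both position and direction,
which makes it expensive to store and to evolve. Dynamical Low-Rank
Approximation (DLRA)~\cite{KL} lowers this cost by evolving a few basis
functions in each variable. A DLRA integrator is called \emph{robust} if its
error bound is independent of small singular values. The projector-splitting
integrator (PSI)~\cite{LO,KLW} and the Basis-Update Galerkin (BUG)
integrator~\cite{CL} are the standard examples. When collisions dominate, one
also wants the integrator to be \emph{asymptotic preserving} (AP), that is, to
reproduce the diffusion limit at a fixed time step. Results of this kind are
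given in~\cite{DEL} for the PSI, in~\cite{EHW} for a micro-macro scheme, and
in~\cite{LJZX} for a semi-Lagrangian scheme.

Ceruti, Crouseilles and Einkemmer~\cite{CCE} proposed the Galerkin
Alternating Projection (GAP) scheme and stated one theorem of each kind. Their
error bound \cite[Theorem~3.3]{CCE} is deduced from the error bound for the
PSI. The latter is the main result of Kieri, Lubich and Walach~\cite{KLW}, and
rests on a perturbation analysis of the exactness property. Up to exchanging
the two variables, GAP is the backward-corrected PSI, which goes back
to~\cite{BEKU}. The error bound for that method in \cite[Theorem~5.3]{KSW} is
also reduced to~\cite{KLW}. Zhang and Hu~\cite{ZH} recently analyzed a
two-substep integrator with a prescribed increment. They combine a short
algebraic estimate with the construction of a low-rank comparison matrix,
under a restriction on the step size. The AP theorem
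\cite[Theorem~4.2]{CCE} is derived by a formal expansion of each substep in
the Knudsen number $\eps$.

In this paper we prove the error bound directly. The proof uses no second
integrator, no exactness property, no comparison solution and no restriction
on the step size. The point is that the result of the first substep has the
old spatial basis and the new angular basis. The assumption on the normal
component, applied at this function, bounds exactly the part of the vector
field that GAP omits. The splitting of the tangent projector into two terms
that we use also appears in~\cite{ZH}. Applying the assumption at a computed
intermediate value is a device familiar from the midpoint BUG
integrator~\cite{CEKL}.

For the diffusion limit, we observe that both substeps are the same scalar
problem once the spatial derivative is diagonalized. One estimate for this
problem replaces the two expansions of~\cite{CCE} and controls their
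remainders. The estimate is a projected form of the classical first-order
expansion~\cite{LK}, carried out mode by mode as in~\cite{EP}. In the first
substep, a single eigenvector of the projected derivative then produces both
angular functions that the limit needs, $1$ and $\mu$, through a real and an
imaginary part. The skew-symmetry of the projected derivative was used for a
related purpose in~\cite{DEL}.

The AP theorem cannot be proved as printed in~\cite{CCE}. For every rank
$r\ge2$ there is a smooth positive initial value for which the GAP density
does not move at all (Proposition~\ref{prop:counter}). The cause is an
invariant subspace, an obstruction known for other low-rank
integrators~\cite{AC,DSZ}. We therefore prove the theorem with a necessary and
sufficient condition, together with a sufficient condition that can be read
off the initial value (Theorem~\ref{thm:AP}). The formal argument
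of~\cite{CCE} differentiates twice in space and names no topology. We assume
$H^2$ regularity in space and prove convergence in $L^2$, over any number of
steps and without well-prepared data.

Section~\ref{sec:scheme} recalls the scheme, and Section~\ref{sec:error}
proves the local and global error bounds. Section~\ref{sec:AP} treats the
diffusion limit, and Section~\ref{sec:disc} transfers it to the discretized
equation.

\section{The Galerkin alternating projection scheme}\label{sec:scheme}

\subsection{Dynamical low-rank approximation}

We consider the evolution equation
\begin{equation}\label{eq:full}
  \partial_t f=\cL(f),\qquad f(0)=f_0\in L^2(\Omega,\omega),
\end{equation}
and write $\|\cdot\|$ for the norm of $L^2(\Omega,\omega)$. The first
assumption of~\cite{CCE} is the following.
\begin{enumerate}[label=(\alph*)]
\item $\Omega=\Omega_1\times\Omega_2$, and $\omega=\omega_1\otimes\omega_2$
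  is a product measure.
\end{enumerate}
For subspaces $X\subset L^2(\omega_1)$ and $V\subset L^2(\omega_2)$, let
$\cP_X$ and $\cP_V$ be the orthogonal projectors acting in the first and in
the second variable. They commute. We write $\cP^\perp=I-\cP$. Each $y$ in the
set $\M_r$ of rank-$r$ functions lies in $X\otimes V$ for a unique pair of
$r$-dimensional spaces. The projector onto the normal space of $\M_r$ at $y$
is then $\cP_X^\perp\cP_V^\perp$. The error analysis uses two more
assumptions of~\cite{CCE}.
\begin{enumerate}[label=(\alph*),start=2]
\item $\|\cL(f)\|\le B$ and $\|\cL(f)-\cL(g)\|\le C\|f-g\|$ for all $f,g$.
\item $\|\cP_X^\perp\cP_V^\perp\cL(y)\|\le\eta$ whenever $\dim X=\dim V=r$
  and $y\in X\otimes V$ has rank $r$.
\end{enumerate}
Functions of rank $r$ are dense in $X\otimes V$ and $\cL$ is continuous, so
(c) extends to every $y\in X\otimes V$.

\subsection{The GAP scheme}

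Let $t_n=n\Delta t$. A step starts from $y_n\in X_n\otimes V_n$, where
$\dim X_n=\dim V_n=r$, and has two parts.
\begin{description}
\item[$\ell$-step.] On $[t_n,t_{n+1}]$, solve
\[
  \partial_t\ell=\cP_{X_n}\cL(\ell),\qquad \ell(t_n)=y_n .
\]
Choose $V_{n+1}$ of dimension $r$ with $\ell(t_{n+1})\in X_n\otimes V_{n+1}$.
\item[$k$-step.] On $[t_n,t_{n+1}]$, solve
\[
  \partial_t k=\cP_{V_{n+1}}\cL(k),\qquad k(t_n)=\cP_{V_{n+1}}y_n .
\]
Set $y_{n+1}=k(t_{n+1})$, and choose $X_{n+1}$ of dimension $r$ with
$y_{n+1}\in X_{n+1}\otimes V_{n+1}$.
\end{description}
In each part, the initial value and the derivative lie in the range of the
projector. So does the solution, and hence the new spaces exist. They are
unique unless the rank drops, in which case any completion may be taken.

\section{Error analysis of the GAP scheme}\label{sec:error}

Let $\delta_0=\|y_0-f_0\|$. The initial value $y_0$ may be the best rank-$r$
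approximation of $f_0$, as in~\cite{CCE}, or any other element of
$X_0\otimes V_0$.

\begin{theorem}[Local error]\label{thm:local}
Under assumptions {\rm(a)--(c)}, for every $\Delta t>0$,
\[
  \big\|\big(f(t_1)-f_0\big)-(y_1-y_0)\big\|
  \le 9BC\,\Delta t^2+\eta\,\Delta t+3C\delta_0\,\Delta t .
\]
\end{theorem}

\begin{proof}
Write $P=\cP_{X_0}$, $Q=\cP_{V_1}$ and $\ell_1=\ell(t_1)$. Since
$Q^\perp\ell_1=0$, the two substeps give
\begin{equation}\label{eq:increment}
  y_1-y_0=\big(k(t_1)-k(0)\big)+Q^\perp(\ell_1-y_0)
  =\int_0^{t_1}\big(Q\cL(k)+Q^\perp P\cL(\ell)\big)\,dt .
\end{equation}
We subtract this from $f(t_1)-f_0=\int_0^{t_1}\cL(f)\,dt$ and use
$I=Q+Q^\perp P+Q^\perp P^\perp$. The integrand of the difference is
\[
  Q\big[\cL(f)-\cL(k)\big]+Q^\perp P\big[\cL(f)-\cL(\ell)\big]
  +Q^\perp P^\perp\big[\cL(f)-\cL(\ell_1)\big]+Q^\perp P^\perp\cL(\ell_1).
\]
The last term has norm at most $\eta$ by (c), because
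$\ell_1\in X_0\otimes V_1$. By (b), each of $f,\ell,k$ moves by at most
$B\Delta t$ during the step, and
$\|k(0)-y_0\|=\|Q^\perp(\ell_1-y_0)\|\le B\Delta t$. Thus $k(t)$, $\ell(t)$
and $\ell_1$ are all within $\delta_0+3B\Delta t$ of $f(t)$. Each of the first
three terms therefore has norm at most $C(\delta_0+3B\Delta t)$. Integration
gives the claim.
\end{proof}

If the step starts from the exact value $f_0\in\M_r$, as in the algorithm
of~\cite{CCE}, the left-hand side is $\|f(t_1)-y_1\|$ and we recover
\cite[Theorem~3.3]{CCE}. If $\delta_0>0$, then $\|f(t_1)-y_1\|\to\delta_0$ as
$\Delta t\to0$. A bound with the term $\delta_0\Delta t$ must then be read as
a bound on the increments, which is the form stated above.

\begin{corollary}[Global error]
Under assumptions {\rm(a)--(c)}, at time $T=N\Delta t$,
\[
  \|y_N-f(T)\|\le e^{3CT}\big(\delta_0+T\eta+9BCT\,\Delta t\big).
\]
\end{corollary}

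\begin{proof}
Theorem~\ref{thm:local}, applied at $t_n$, shows that $e_n=\|y_n-f(t_n)\|$
satisfies
\[
  e_{n+1}\le(1+3C\Delta t)\,e_n+(\eta+9BC\Delta t)\,\Delta t .
\]
The bound follows by iteration.
\end{proof}

\section{Asymptotic-preserving property for radiative transfer}\label{sec:AP}

We now let $x\in\T=\R/2\pi\Z$ and $\mu\in[-1,1]$, and take
\begin{equation}\label{eq:RTE}
  \cL(f)=-\frac1\eps\,\mu\,\partial_xf+\frac1{\eps^2}\big(\avg f-f\big),
  \qquad \avg f=\frac12\int_{-1}^1f\,d\mu .
\end{equation}
The value of the period plays no role, and assumptions (b) and (c) are not
used in this section. The scalar products $(\cdot,\cdot)_x$ and
$(\cdot,\cdot)_\mu$ refer to $dx/2\pi$ and $d\mu/2$, and are linear in the
first argument. In particular, $\|1\|_\mu=1$, $\avg\mu=0$ and
$\|\mu\|_\mu^2=1/3$.

The rank $r\ge2$, the step size $\Delta t>0$ and the initial value
$y_0\in X_0\otimes V_0$ are fixed, with $X_0\subset H^2(\T)$. If a later space
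$X_n$ has to be completed, this is done in $H^1(\T)$, so that the $\ell$-step
is defined. The GAP solution is $\kappa^\eps(t)=k(t)$ for
$t\in(t_n,t_{n+1}]$. We compare it with the solution of
\begin{equation}\label{eq:heat}
  \partial_t\rho=\tfrac13\,\partial_{xx}\rho,\qquad
  \rho(0)=\rho_0:=\avg{y_0}.
\end{equation}
For $n\ge1$, the dependence of $y_n,X_n,V_n$ on $\eps$ is left implicit. The
symbols $\lesssim$, $O$ and $o$, and the word ``bounded'', refer to
$\eps\to0$ with $t$ and $n$ fixed.

Both substeps reduce to the following problem for a complex function
$u(t,\mu)$:
\begin{equation}\label{eq:mode}
  \eps^2\partial_tu=Q\big[\avg u-u-i\eps\lambda\mu u\big],\qquad u(0)=Qv .
\end{equation}
Here $Q$ is an orthogonal projector in $L^2_\mu$ and $\lambda\in\R$. All of
$Q,\lambda,v$ may depend on $\eps$. Since $u=Qu$, we have
$\eps^2\operatorname{Re}(\partial_tu,u)_\mu=|\avg u|^2-\|u\|_\mu^2\le0$, so
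$\|u\|_\mu$ is nonincreasing.

In the $k$-step, the Fourier coefficient $\hat k(t_n+\cdot\,,\lambda)$,
$\lambda\in\Z$, solves \eqref{eq:mode} with $Q=\cP_{V_{n+1}}$ and
$v=\hat y_n(\lambda)$. Hence, for all $t$ and $\eps$,
\begin{equation}\label{eq:dom}
  \|\hat\kappa^\eps(t,\lambda)\|_\mu\le\|\hat y_0(\lambda)\|_\mu,
  \qquad\text{and}\qquad
  \sum_{\lambda\in\Z}(1+|\lambda|)^4\|\hat y_0(\lambda)\|_\mu^2<\infty .
\end{equation}
This allows us to take limits mode by mode. It also shows that $y_n$ is
bounded in $L^2$ and that $\avg{y_n}$ is bounded in $H^1$.

\begin{lemma}\label{lem:mode}
Let $u$ solve \eqref{eq:mode} with $\|1-Q1\|_\mu\lesssim\eps^2$. Put
$m=\avg u$, $D=\|Q\mu\|_\mu^2$ and $\sigma=\eps(1+|\lambda|)$. For fixed
$t>0$, uniformly in $\lambda$ and $v$,
\begin{equation}\label{eq:profile}
  \big\|u(t)-m(t)\,(1-i\eps\lambda\,Q\mu)\big\|_\mu
  \lesssim\sigma^2\|v\|_\mu .
\end{equation}
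If $\lambda$ and $v$ are bounded, then
\begin{equation}\label{eq:mean}
  m(t)=e^{-D\lambda^2t}\avg v+O(\eps).
\end{equation}
\end{lemma}

\begin{proof}
By linearity we may assume $\|v\|_\mu\le1$, so that $|m|\le\|u\|_\mu\le1$. We
may also assume that $\sigma$ is below a small fixed constant, since the
left-hand side of \eqref{eq:profile} is at most $2+\sigma$. Set
\[
  \psi=Q[1-i\eps\lambda\mu]=1-i\eps\lambda\,Q\mu+O(\eps^2),
  \qquad w=u-m\psi .
\]
Then $u-m=w+O(\sigma)$ and
$(\mu u,Q1)_\mu=-i\eps\lambda Dm+O(\|w\|_\mu+\eps^2)$. Equation
\eqref{eq:mode} and its mean therefore read
\begin{align}
  \eps^2\partial_tu&=-w-i\eps\lambda\,Q[\mu(u-m)]
    =-w+O\big(\sigma\|w\|_\mu+\sigma^2\big),\notag\\
  \eps^2\partial_tm&=-\|1-Q1\|_\mu^2\,m-i\eps\lambda\,(\mu u,Q1)_\mu
    =-\eps^2\lambda^2Dm+O\big(\sigma\|w\|_\mu+\sigma\eps^2\big).
    \label{eq:m}
\end{align}
Together they give $\eps^2\partial_tw=-w+O(\sigma\|w\|_\mu+\sigma^2)$. As
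$\sigma$ is small, Gronwall's inequality yields
\[
  \|w(s)\|_\mu\lesssim e^{-s/(2\eps^2)}+\sigma^2
  \qquad\text{uniformly for } s\ge0,
\]
which proves \eqref{eq:profile}. If $\lambda$ is bounded, then
$\sigma\lesssim\eps$ and $\int_0^t\|w\|_\mu\,ds\lesssim\eps^2$. Solving
\eqref{eq:m} from $m(0)=(v,Q1)_\mu=\avg v+O(\eps^2)$ gives \eqref{eq:mean}.
\end{proof}

Applied with $Q=I$, the same lemma tells us what the $\ell$-step puts into the
angular space.

\begin{lemma}\label{lem:basis}
Let $p=\avg{y_n}\in X_n$.
\begin{enumerate}[label={\rm(\roman*)}]
\item If $\|p\|_x\gtrsim1$, then $\dist(1,V_{n+1})\lesssim\eps^2$.
\item If $|(\partial_xp,q)_x|\gtrsim1$ for some $q\in X_n$ that is bounded in
  $H^1$, then $\dist(\mu,V_{n+1})\lesssim\eps$.
\end{enumerate}
\end{lemma}

\begin{proof}
The operator $A=\cP_{X_n}\partial_x$ is skew-symmetric on $X_n$. Let
$\phi_1,\dots,\phi_r$ be complex orthonormal eigenvectors,
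$A\phi_j=i\lambda_j\phi_j$, and put $p_j=(p,\phi_j)_x$. Both $p_j$ and
$\lambda_jp_j$ are bounded, since $\|Ap\|_x\le\|\partial_xp\|_x$.

Suppose that $|p_j|\gtrsim1$ for some index $j$, which may depend on $\eps$.
Then $\lambda_j$ is bounded. The function $u=(\ell(t_n+\cdot),\phi_j)_x$
solves \eqref{eq:mode} with $Q=I$, $\lambda=\lambda_j$ and a bounded $v$ of
mean $p_j$. By Lemma~\ref{lem:mode}, $|m(\Delta t)|\gtrsim1$ and
\[
  u(\Delta t)/m(\Delta t)=1-i\eps\lambda_j\mu+O(\eps^2).
\]
The real and the imaginary part of the left-hand side belong to $V_{n+1}$.
Hence
\[
  \dist(1,V_{n+1})\lesssim\eps^2,\qquad
  |\lambda_j|\,\dist(\mu,V_{n+1})\lesssim\eps .
\]

It remains to choose $j$. For (i), take the largest $|p_j|$. For (ii), put
$q_j=(q,\phi_j)_x$. Since
$(\partial_xp,q)_x=\sum_ji\lambda_jp_j\bar q_j$, some $j$ satisfies
$|\lambda_jp_jq_j|\gtrsim1$. As $\lambda_jq_j$ and $p_jq_j$ are bounded, this
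forces $|p_j|\gtrsim1$ and $|\lambda_j|\gtrsim1$.
\end{proof}

\begin{theorem}[Diffusion limit of GAP]\label{thm:AP}
Let $r\ge2$, $\Delta t>0$ and $y_0\in X_0\otimes V_0$ with
$X_0\subset H^2(\T)$ be fixed, and let $\rho_0\ne0$. Then
\begin{equation}\label{eq:AP}
  \lim_{\eps\to0}\|\kappa^\eps(t)-\rho(t)\|=0\qquad\text{for every }t>0
\end{equation}
if and only if $\rho_0$ is constant or $\dist(\mu,V_1)\to0$. In particular,
\eqref{eq:AP} holds whenever $\cP_{X_0}\partial_x\rho_0\ne0$.
\end{theorem}

\begin{proof}
\emph{One step.} Suppose that $\avg{y_n}\to\rho(t_n)$ in $L^2$, which is true
for $n=0$. Since $\rho(t_n)\ne0$, Lemma~\ref{lem:basis}(i) shows that
Lemma~\ref{lem:mode} applies to the $k$-step. For $t\in(t_n,t_{n+1}]$ and each
$\lambda\in\Z$, it gives
\begin{equation}\label{eq:step}
  \hat\kappa^\eps(t,\lambda)
  =e^{-D\lambda^2(t-t_n)}\hat\rho(t_n,\lambda)+o(1),
  \qquad D=\tfrac13-\dist(\mu,V_{n+1})^2 .
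\end{equation}
If $\rho_0$ is constant, then \eqref{eq:dom} and \eqref{eq:step} give
convergence on this step, and hence on all steps by induction. From now on let
$\rho_0$ be nonconstant, so that $\rho(t)$ is nonconstant for all $t$. Then we
have convergence on this step if and only if $\dist(\mu,V_{n+1})\to0$. The
case $n=0$ proves that the condition is necessary.

\emph{The next step.} Suppose in addition that $\dist(\mu,V_{n+1})\to0$. The
space $X_{n+1}$ contains the density $p=\avg{y_{n+1}}$ and the flux
$q=\eps^{-1}\avg{\mu\,y_{n+1}}$. By \eqref{eq:profile} and \eqref{eq:step},
\[
  \hat q(\lambda)\to-\tfrac13\,i\lambda\,\hat\rho(t_{n+1},\lambda),
  \qquad
  |\hat q(\lambda)|\lesssim(1+|\lambda|)\,\|\hat y_0(\lambda)\|_\mu .
\]
The bound is uniform in $\lambda$: it follows from \eqref{eq:profile} when
$\sigma\le1$, and from \eqref{eq:dom} when $\sigma>1$. By dominated
convergence, $p\to\rho(t_{n+1})$ and $q\to-\frac13\partial_x\rho(t_{n+1})$ in
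$H^1$. Thus
\[
  (\partial_xp,q)_x\to-\tfrac13\|\partial_x\rho(t_{n+1})\|_x^2\ne0 ,
\]
and Lemma~\ref{lem:basis}(ii) gives $\dist(\mu,V_{n+2})\to0$. By induction,
the condition is sufficient.

Finally, if $q=\cP_{X_0}\partial_x\rho_0\ne0$, then
$(\partial_x\rho_0,q)_x=\|q\|_x^2>0$. Lemma~\ref{lem:basis}(ii) with $n=0$
gives $\dist(\mu,V_1)\to0$.
\end{proof}

The statement \cite[Theorem~4.2]{CCE} asserts the limit for all $r\ge2$,
with no condition on the data. The next result shows that a condition is
needed.

\begin{proposition}\label{prop:counter}
For every $r\ge2$ there is a smooth positive $y_0\in\M_r$ for which
\eqref{eq:AP} fails at every $t>0$, whatever the step size.
\end{proposition}

\begin{proof}
With $\pi_j$ the Legendre polynomials, take $y_0=\rho_0+g$, where
\[
  \rho_0=2+\cos x,\qquad
  g=\sum_{j=1}^{r-1}2^{-j}\cos\big((j+1)x\big)\,\pi_{2j}(\mu).
\]
This function has rank $r$, and it is positive because $|\pi_j|\le1$. The
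spaces $X_0$ and $V_0$ consist of even functions, and $1\in V_0$. Hence both
$\cP_{X_0}$ and $\cP_{V_0}$ annihilate $\mu\,\partial_xy$ for
$y\in X_0\otimes V_0$. On these spaces, each substep reduces to
$\eps^2\partial_ty=\avg y-y$. Its solution $\rho_0+e^{-t/\eps^2}g$ has rank
$r$ and stays in $X_0\otimes V_0$, so the spaces never change. Therefore
\[
  \kappa^\eps(t)=\rho_0+e^{-t/\eps^2}g\;\to\;2+\cos x,
  \qquad\text{whereas}\qquad \rho(t)=2+e^{-t/3}\cos x . \qedhere
\]
\end{proof}

\begin{remark}
The argument in~\cite{CCE} writes the outcome of the $\ell$-step, up to
$O(\eps^2)$, as the row $[\,1\;\;\mu\,]$ times a $2\times r$ matrix. It
concludes that $1$ and $\mu$ lie in the new angular space. This requires the
matrix to have rank two, and in Proposition~\ref{prop:counter} its second row
is zero. A remark in~\cite{CCE} mentions the option of inserting $1$ and $\mu$
into every angular basis. For that variant, Lemma~\ref{lem:mode} applies to
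each $k$-step with $D=1/3$. The limit \eqref{eq:AP} then follows from
\eqref{eq:dom}, with no condition on $\rho_0$.
\end{remark}

\begin{remark}
In the remaining case $\rho_0=0$, the limit \eqref{eq:AP} always holds.
Consider \eqref{eq:mode} with an arbitrary $Q$, $\avg v=0$ and
$\|v\|_\mu\le1$, and put $d=\|1-Q1\|_\mu$. On the range of $Q$, the operator
$G\colon u\mapsto Q[\avg u-u]$ acts as $-d^2$ on $Q1$ and as $-1$ on the
orthogonal complement of $Q1$. The component of $Qv$ along $Q1$ has norm at
most $d$. Hence
\[
  \|e^{\tau G}Qv\|_\mu\le de^{-d^2\tau}+e^{-\tau}\le\tau^{-1/2},
\]
and Duhamel's formula gives
$\|u(\eps^2\tau)\|_\mu\le\tau^{-1/2}+\eps|\lambda|\tau$. With
$\tau=\eps^{-1/2}$, each Fourier mode of $\kappa^\eps$ tends to zero at time
$\eps^{3/2}$, and its norm cannot increase afterwards. By \eqref{eq:dom},
$\kappa^\eps(t)\to0$ for every $t>0$.
\end{remark}

\section{Discretization in space and angle}\label{sec:disc}

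The proof of Theorem~\ref{thm:AP} uses only two properties of the model.
First, $\partial_x$ is real and skew-adjoint, with an orthonormal basis of
eigenvectors. Second, the angular measure is a probability measure on
$[-1,1]$ with $\avg\mu=0$ and $\avg{\mu^2}=1/3$. Both properties hold for the
discretization in~\cite{CCE}, which combines a periodic centered difference
matrix $\mathbf D_x$ with Gauss--Legendre quadrature on at least two nodes.

On a fixed grid, with the substeps solved by matrix exponentials, the theorem
and its proof therefore remain valid with $\mathbf D_x$ in place of
$\partial_x$. The numbers $i\lambda$ now range over the eigenvalues of
$\mathbf D_x$, and the regularity assumption is void. The limit equation is
$\partial_t\rho=\frac13\mathbf D_x^2\rho$, and ``$\rho_0$ is constant'' means
$\mathbf D_x\rho_0=0$. In particular, the discretized scheme is AP whenever
$\cP_{X_0}\mathbf D_x\rho_0\ne0$.

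\end{document}
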